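\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sE}{\mathsf E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Galois theory for the $G$-circulant decomposition]{Galois Theory for the $G$-circulant Decomposition of the Partial Transpose of Random Matrices}
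\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a nontrivial finite group. Let $A_d$ be self-adjoint unitarily invariant random matrices of size $|G|d$, almost surely bounded in norm and converging in distribution to a law other than a point mass. Arizmendi and Zazueta-Obeso showed that the left $G$-circulant components of the partial transpose of $A_d$, grouped in inverse pairs, are asymptotically free. Their limiting law depends on $G$ only through its order and its number of involutions. We show that the components nevertheless determine $G$. Almost surely, inside the matrix ultraproduct, the diffuse summand of the von Neumann algebra they generate has a largest extension of finite index, and this extension is Galois with group $G$. It follows that the algebras arising from two groups are conjugate in the limiting free product exactly when the groups are isomorphic. We also recover the unitary representations of $G$ from the approximate symmetries of the components.
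\end{abstract}

\maketitle

\section{Introduction}

Fix a group $G$ of order $m\ge2$ and use its elements to index the matrix units $E_{i,j}$ of $M_m(\C)$. Let $A_d\in M_m(\C)\otimes M_d(\C)$ be random matrices. We assume throughout:
\begin{itemize}
\item[(H)] $A_d$ is self-adjoint and unitarily invariant. Almost surely, $\sup_d\|A_d\|<\infty$ and the eigenvalue distribution of $A_d$ converges to a deterministic law $\mu$ which is not a point mass.
\end{itemize}
The left $G$-circulant decomposition of the partial transpose $A_d^\Gamma=(t\otimes id)(A_d)$ is
\[
A_d^\Gamma=\sum_{g\in G}Y_{g,d},\qquad Y_{g,d}=\sum_{h\in G}E_{h,h}\,A_d^\Gamma\,E_{gh,gh}.
\]
Arizmendi and Zazueta-Obeso \cite{AZ} proved that the pairs $\{Y_{g,d},Y_{g^{-1},d}\}$ become free as $d\to\infty$, and they computed the limiting laws. Each group of order $m$ thus gives a free decomposition of the same matrix.

These laws forget almost everything about the group. Up to relabelling, $\mathbb Z_8$ and the quaternion group give the same joint distribution, and so do any two groups of the same odd order. We ask whether the decompositions are then really different: \emph{does the algebra generated by the free components remember $G$?} We show that it does, through its position in the surrounding algebra. The group reappears as a Galois group.

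\subsection*{Historical background}
The spectrum of partially transposed Wishart matrices was found by Aubrun \cite{Au} when both tensor factors grow. For $m$ fixed and a general unitarily invariant matrix, Arizmendi, Nechita and Vargas \cite{ANV} expressed the limit as a free convolution. Free decompositions explaining this formula were given by Mingo and Popa \cite{MP} for Wishart matrices with $m=2$, by Arizmendi and Mingo \cite{AM} for cyclic groups, and in \cite{AZ} for all finite groups. These results concern limiting moments, so they cannot separate the groups above.

The invariant we use is the one-sided version \cite{FGS} of Popa's quasi-normalizer. Quasi-normalizers of subalgebras of one factor of a free product are controlled by the work of Popa \cite{Po} and of Ioana, Peterson and Popa \cite{IPP}, the latter allowing amalgamation. This does not directly cover our situation. Unless $\mu$ is semicircular, the transposed matrix is not free from $M_m(\C)$, even over the diagonal (Remark \ref{rem:notfree}). Our substitute is modelled on Stallings' graph immersions \cite{St}, and on the way they describe commensurators of subgroups of free groups.

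For matrices, the theorems of Hastings \cite{Ha} and of Bordenave and Collins \cite{BC} imply that independent Haar unitaries have trivial commutant in the matrix ultraproduct. The finer structure of such random embeddings is studied by Jekel and Kunnawalkam Elayavalli \cite{JK}, and questions about their bimodules are raised by the same authors with Hayes \cite{HJK}. We know of no earlier work on the finite index extensions of algebras generated by partial transposes or their components.

\subsection*{Main Results}
Let $\cM$ be the tracial ultraproduct of the algebras $M_{md}(\C)$ along a free ultrafilter. It consists of the bounded sequences of matrices, modulo those whose normalized Hilbert--Schmidt norm $\|\cdot\|_2$ tends to zero along the ultrafilter. A sample of $(Y_{g,d})_d$ defines $Y_g\in\cM$. Let $\cD\subset M_m(\C)$ be the diagonal matrices, and put
\[
N=W^*(1,Y_g:g\in G),\qquad P=W^*(N,\cD).
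\]
If no atom of $\mu$ has mass greater than $1-m^{-2}$, these are $\mathrm{II}_1$ factors. Otherwise they may have a finite-dimensional summand, which we cut away in the following description. By analogy with algebraic elements over a field, call $x\in\cM$ \emph{finite over $N$} if
\[
Nx\subset x_1N+\dots+x_rN\qquad\text{for some }x_1,\dots,x_r\in\cM.
\]

Our main result, Theorem \ref{thm:main}, says that under (H), almost surely,
\[
\{x\in\cM:\ x\text{ is finite over }N\}=P,\qquad [P:N]=m,\qquad \operatorname{Gal}(P/N)\cong G.
\]
So $G$ can be read from the inclusion $N\subset\cM$ alone. One need not know the block structure or the labels of the components, and errors that are $o(1)$ in $\|\cdot\|_2$ do not matter. The theorem remains true if one keeps only the components indexed by a symmetric generating set that meets at least two of the classes $\{g,g^{-1}\}$.

Corollary \ref{cor:class} then classifies the decompositions. Two groups of order $m$ give identically distributed families exactly when they have equally many involutions. They give conjugate subalgebras of the limiting free product exactly when they are isomorphic.

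There is also a statement without ultraproducts, Theorem \ref{thm:twist}. Choose unitary $k\times k$ matrices $\pi(g)$ with $\pi(e)=1$ and $\pi(g^{-1})=\pi(g)^*$. The families $(\pi(g)^*\otimes Y_{g,d})_g$ and $(1\otimes Y_{g,d})_g$ always have the same limiting distribution. They are unitarily conjugate if $\pi$ is a representation of $G$. If it is not, their unitary orbits almost surely remain a positive distance apart in $\|\cdot\|_2$.

Section \ref{sec:prelim} collects the results we quote. Section \ref{sec:alg} constructs the Galois extension. Section \ref{sec:closure} proves that it contains all finite elements and derives the consequences. Section \ref{sec:app} treats Wishart and Gaussian examples.

\section{Preliminaries}\label{sec:prelim}

All von Neumann algebras carry a faithful normal tracial state $\tau$, except for the basic construction below. We write $\sE_Q$ for the trace-preserving conditional expectation onto a subalgebra $Q$, and $\odot$ for the algebraic tensor product.

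\subsection{The limit model}
Let $B$ be a von Neumann algebra with separable predual containing a self-adjoint element $A$ of law $\mu$. Put
\[
M=B*M_m(\C)=M_m(\C)\otimes\cA,\qquad \cA=M_m(\C)'\cap M.
\]
It will be useful to allow $B$ to be larger than $W^*(A)$. Write $A=\sum E_{i,j}\otimes a_{i,j}$. Then
\[
A^t=\sum_{i,j}E_{i,j}\otimes a_{j,i}=\sum_{g}Y_g,\qquad Y_g=\sum_hE_{h,gh}\,A\,E_{h,gh},
\]
and
\begin{equation}\label{eq:comm}
Y_g^*=Y_{g^{-1}},\qquad E_{h,h}Y_g=Y_gE_{gh,gh}.
\end{equation}
We call the sets $\{g,g^{-1}\}$ \textbf{classes}.

\begin{thm}[{\cite[Section 4]{AZ}}]\label{thm:AZ}
The free cumulant $\kappa_n(Y_{g_1},\dots,Y_{g_n})$ equals $m^{1-n}\kappa_n(\mu)$ if all $g_j=e$, or if $n$ is even and $(g_1,\dots,g_n)=(g,g^{-1},\dots,g,g^{-1})$. It vanishes otherwise. In particular, the algebras $W^*(1,Y_g)$, one for each class, are free.
\end{thm}

We write $D_t$ for dilation by $t$, and we use three facts about atoms.
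\begin{itemize}
\item If neither $\nu_1$ nor $\nu_2$ is a point mass, then $\nu_1\boxplus\nu_2$ is not purely atomic \cite{Be}.
\item If $\nu_1\boxplus\nu_2$ has an atom, then $\nu_1$ and $\nu_2$ have atoms whose masses add up to more than $1$ \cite{BV}.
\item For $s\ge1$, each atom of $\nu^{\boxplus s}$ has mass $1-s(1-\nu\{a\})$ for some $a$ \cite{BB}.
\end{itemize}

\subsection{Free products}
\begin{thm}\label{thm:free}
Let $N=N_1*N_2$ be a tracial free product with separable predual.
\begin{enumerate}
\item \textup{(\cite{Po}, \cite[Thm.~1.1]{IPP})} If $p\in N_1$ is a projection and $Q\subset pN_1p$ is a diffuse subalgebra with unit $p$, then $Q'\cap pNp\subset pN_1p$.
\item \textup{(\cite[Thm.~4.1]{Ue})} If $N_1$ and $N_2$ are infinite-dimensional, then $N$ is the direct sum of a finite-dimensional algebra, possibly zero, and a $\mathrm{II}_1$ factor which is full, hence nonamenable.
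\end{enumerate}
\end{thm}
Multiplication $N_1\odot N_2\to N$ is injective, because freeness makes it isometric for the $L^2$ norms.

\subsection{Finite bimodules and Galois extensions}
Let $Q\subset M$. A closed $Q$-$Q$ subbimodule $\cH\subset L^2(M)$ is \textbf{finite} if it is the closure of $\xi_1Q+\dots+\xi_rQ$ for finitely many vectors $\xi_j$. If $x$ is finite over $Q$, then the closed span of $QxQ$ is a finite bimodule, generated by the projections of $x_1,\dots,x_r$ onto it. The closure of the image of a finite bimodule under a bounded bimodule map is finite.

The basic construction $\langle M,e_Q\rangle$ is the commutant of the right action of $Q$ on $L^2(M)$. It has a semifinite trace with $\Tr(xe_Qy)=\tau(xy)$. We have $e_Qxe_Q=\sE_Q(x)e_Q$, and the elements $xe_Qy$ span a dense subspace of $L^2(\Tr)$. The projection onto a finite bimodule lies in $Q'\cap\langle M,e_Q\rangle$ and has finite trace. See \cite[Appendix F]{BO}.

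We denote by $\operatorname{Gal}(P/N)$ the group of automorphisms of $P$ that fix $N$ pointwise.

\begin{thm}[\cite{NT}]\label{thm:NT}
Let a finite group $G$ act outerly on a $\mathrm{II}_1$ factor $P$. Then $[P:P^G]=|G|$ and $\operatorname{Gal}(P/P^G)=G$. The map $H\mapsto P^H$ is a bijection from the subgroups of $G$ onto the intermediate subfactors.
\end{thm}

\section{The algebra of the left $G$-circulant decomposition}\label{sec:alg}

A set $S\subset G$ is \textbf{admissible} if $S=S^{-1}$, $S$ generates $G$, and $S$ meets at least two classes. For instance, $S=G$ is admissible. Fix such a set and define, inside $M$,
\[
N=W^*(1,Y_g:g\in S),\qquad P=W^*(N,\cD).
\]
A permutation $\sigma$ of the index set defines a trace-preserving automorphism $\beta_\sigma$ of $B*M_m(\C)$, which is the identity on $B$ and sends $E_{i,j}$ to $E_{\sigma(i),\sigma(j)}$. It fixes both $A$ and $A^t$. For $k\in G$ let $\beta_k$ be the automorphism given by $h\mapsto hk^{-1}$. This is an action of $G$ which fixes every $Y_g$ and preserves $P$.

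\begin{lemma}\label{lem:fixed}
We have $P^G=N$ and $\sE_N(E_{h,h})=1/m$. Every $x\in P$ satisfies
\begin{equation}\label{eq:basis}
x=m\sum_hE_{h,h}\,\sE_N(E_{h,h}x).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:comm}, the elements $E_{h,h}w$, with $w$ a monomial in $(Y_g)_{g\in S}$, span a weakly dense $*$-subalgebra of $P$. The average of $E_{h,h}w$ over $G$ is $w/m\in N$. Hence $P^G=N$ and the averaging map is $\sE_N$. Formula \eqref{eq:basis} holds for $x=E_{h,h}w$ and extends by normality.
\end{proof}

Let $p_g$ be the spectral projection of $Y_gY_g^*$ for the set of $t>0$ that are not atoms of its law. Since $Y_gY_g^*$ commutes with $\cD$ and has the same law as $Y_g^*Y_g$,
\begin{equation}\label{eq:pg}
p_g\in\cD',\qquad p_gY_g=Y_gp_{g^{-1}}.
\end{equation}

\begin{lemma}\label{lem:z}
Let $g\in S$ and $h\in G$.
\begin{enumerate}
\item The algebra $E_{h,h}p_gW^*(Y_gY_g^*)$ is nonzero and diffuse, and $E_{h,h}p_gY_g\ne0$.
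\item There is a projection $z\in N$, central in $P$, such that $Nz$ is a nonamenable $\mathrm{II}_1$ factor and $N(1-z)$ is finite-dimensional. Moreover $p_g\le z$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem \ref{thm:AZ}, $Y_gY_g^*$ is distributed as the square of a variable with law
\[
(D_{1/m}\mu)^{\boxplus m}\quad\text{if }g=e,\qquad (D_{1/m}\mu)^{\boxplus m/2}\boxplus(D_{-1/m}\mu)^{\boxplus m/2}\quad\text{if }g\neq e.
\]
Each is a free convolution of two laws of positive variance, so it is not purely atomic. Thus $p_g\ne0$. Since $\tau(E_{h,h}y)=\tau(y)/m$ for $y\in N$, (1) follows.

Theorem \ref{thm:free}(2) now provides a central projection $z$ of $N$ with the stated summands. Every eigenvalue of $Y_gY_g^*$ in $N(1-z)$ is an atom of its law, so $p_g\le z$. Therefore $z$ is the central support of $p_g$ in $N$. It is the supremum of the supports of the elements $wp_gw^*$, where $w$ runs over the monomials in $(Y_s)_{s\in S}$. These elements commute with $\cD$ by \eqref{eq:comm}, so $z$ does too.
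\end{proof}

\begin{lemma}\label{lem:commutant}
Suppose that $x\in P$ commutes with $Y_gY_g^*$ for all $g\in S$. Then there is $\Lambda\in\cD$ such that $xp_g=\Lambda p_g$ for all $g\in S$.
\end{lemma}
\begin{proof}
The coefficients $\sE_N(E_{h,h}x)$ in \eqref{eq:basis} satisfy the same hypothesis. So it suffices to treat $x\in N$ and find a scalar $\Lambda$. Theorem \ref{thm:free}(1) gives $xp_g\in W^*(1,Y_g)$. Let $g,g'\in S$ lie in different classes. Then $(xp_g)p_{g'}=p_g(xp_{g'})$, and injectivity of multiplication gives $xp_g\otimes p_{g'}=p_g\otimes xp_{g'}$. Hence $xp_g=\lambda p_g$ and $xp_{g'}=\lambda p_{g'}$ for one scalar $\lambda$. As $S$ meets two classes, the same $\lambda$ works for all of $S$.
\end{proof}

\begin{prop}\label{prop:galois}
The inclusion $Nz\subset Pz$ is an irreducible inclusion of nonamenable $\mathrm{II}_1$ factors of index $m$. The action $\beta$ on $Pz$ is outer and identifies $G$ with $\operatorname{Gal}(Pz/Nz)$.
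\end{prop}
\begin{proof}
Let $x\in N'\cap P$, and take $\Lambda=\sum\lambda_hE_{h,h}$ from Lemma \ref{lem:commutant}. By \eqref{eq:pg},
\[
\Lambda p_gY_g=xp_gY_g=Y_gxp_{g^{-1}}=p_gY_g\Lambda .
\]
The $(h,gh)$ entry gives $\lambda_h=\lambda_{gh}$ for $g\in S$. Since $S$ generates $G$, $\Lambda$ is a scalar $\lambda$. Then $(x-\lambda)Np_g=0$, so $xz=\lambda z$. This proves irreducibility. In particular $Pz$ is a factor, and it is nonamenable because $Nz$ is.

The action on $Pz$ is faithful, since it permutes the nonzero projections $E_{h,h}z$ freely. A unitary of $Pz$ implementing $\beta_k$ would commute with $Nz$ and be scalar. So the action is outer, and Theorem \ref{thm:NT} applies.
\end{proof}

\begin{remark}\label{rem:z}
We have $z=1$ whenever all atoms of $\mu$ have mass at most $1-1/(m|S|)$. Indeed, by Theorem \ref{thm:AZ} the element $\sum_{g\in S}Y_g\in N$ has law $(D_{1/m}\mu)^{\boxplus s}\boxplus(D_{-1/m}\mu)^{\boxplus t}$, where $s,t\ge1$ and $s+t=m|S|$. By the facts in Section \ref{sec:prelim} this law has no atom, so $N$ has no finite-dimensional summand.
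\end{remark}

\section{Finite elements for the left $G$-circulant decomposition}\label{sec:closure}

We now show that nothing outside $Pz$ is finite over $Nz$. The central step takes place in the limit model $M$ and occupies the first two subsections.

\begin{remark}\label{rem:notfree}
The entries of $A$ satisfy $\kappa_n(a_{i_1,i_2},a_{i_2,i_3},\dots,a_{i_n,i_1})=m^{1-n}\kappa_n(\mu)$. For $n\ge3$ and $i_1\ne i_3$ this is a noncyclic cumulant of entries of $A^t$. By \cite{NSS}, all noncyclic cumulants vanish if $A^t$ is free from $M_m(\C)$ over $\cD$. Such freeness therefore forces $\mu$ to be semicircular. We will instead locate $P$ within the free product structure given by $A$.
\end{remark}

\subsection{Words and paths}
Put $K=W^*(B,\cD)$, so that $M=K*_{\cD}M_m(\C)$. For $r,s\in G$ let
\[
K_{r,s}=\{k\in\cA:\ E_{r,s}\otimes k\in K\}.
\]
Then $K_{r,s}^*=K_{s,r}$ and $K_{r,s}K_{s,t}\subset K_{r,t}$. A \textbf{letter of type $(r,s)$} is an element of $K_{r,s}$ of trace zero. A \textbf{word} is a product $k_1\cdots k_n$ of letters, of types $(r_j,s_j)$, such that $s_j\ne r_{j+1}$ for $j<n$. Its type is the sequence of these pairs. The empty word is $1$.

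\begin{lemma}\label{lem:words}
\begin{enumerate}
\item If $r\neq s$, every element of $K_{r,s}$ is a letter.
\item Words span a weakly dense $*$-subalgebra of $\cA$. If $w'$ is longer than $w$, then $ww'$ is a linear combination of words ending with the last letter of $w'$. Likewise $w'w$ is a linear combination of words beginning with the first letter of $w'$.
\item Words of different types are orthogonal. For words of the same type,
\[
\langle k_1\cdots k_n,k_1'\cdots k_n'\rangle=\prod_j\langle k_j,k_j'\rangle .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $k_j\in K_{r_j,s_j}$ we have
\[
E_{r_1,r_1}\otimes k_1\cdots k_n=(E_{r_1,s_1}\otimes k_1)\,E_{s_1,r_2}\,(E_{r_2,s_2}\otimes k_2)\cdots(E_{r_n,s_n}\otimes k_n)\,E_{s_n,r_1}.
\]
Freeness over $\cD$ gives (1), and shows that nonempty words have trace zero.

When two words are multiplied, either the result is a word, or the two letters at the junction have types $(r,s)$ and $(s,t)$. In the second case their product is a letter of type $(r,t)$ plus a scalar. The letter contributes a word. The scalar contributes a product of two words, each shorter by one letter. Induction gives (2), since the spaces $K_{r,s}$ generate $\cA$.

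Apply the same reduction to $w'^*w$. Only the scalar term can contribute to the trace. It occurs only when the first letters have the same type, and then it equals their inner product. Induction gives (3).
\end{proof}

Consider the Cayley graph with vertex set $G$ and edges $\{h,gh\}$, $g\in S$. It has loops if $e\in S$. For an edge $\alpha=\{i,j\}$, let $R_\alpha$ be the von Neumann algebra, with unit $E_{i,i}\vee E_{j,j}$, generated by
\[
E_{i,i},\qquad E_{j,j},\qquad E_{i,i}A^tE_{j,j}=E_{i,j}\otimes a_{j,i}.
\]
These algebras generate $P$. For $r\in\alpha$ let $r^\alpha$ be the other end of $\alpha$, with $r^\alpha=r$ for a loop. Conjugation by the permutation matrix exchanging $i$ and $j$ sends the three generators to $E_{j,j}$, $E_{i,i}$ and $E_{j,j}AE_{i,i}$, all of which lie in $K$. Hence, for $r,s\in\alpha$,
\begin{equation}\label{eq:flip}
E_{r,s}\otimes q\in R_\alpha\quad\Longrightarrow\quad q\in K_{r^\alpha,s^\alpha}.
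\end{equation}

A \textbf{path} from $i_0$ to $i_n$ is a sequence $(i_0,\alpha_1,i_1,\dots,\alpha_n,i_n)$ with $i_{j-1},i_j\in\alpha_j$ and $\alpha_j\ne\alpha_{j+1}$. We allow $i_{j-1}=i_j$ on any edge. The $j$-th step is a \textbf{crossing} if $i_{j-1}\ne i_j$. A \textbf{path word} along this path is a product
\[
(E_{i_0,i_1}\otimes q_1)\cdots(E_{i_{n-1},i_n}\otimes q_n),\qquad E_{i_{j-1},i_j}\otimes q_j\in R_{\alpha_j},\quad\tau(q_j)=0.
\]
For $n=0$ it is $E_{i_0,i_0}$. By merging adjacent factors on the same edge and subtracting their parts in $\cD$, we see that path words span a weakly dense $*$-subalgebra of $P$.

The \textbf{type} of the path is the sequence of pairs $(r_j,s_j)=(i_{j-1}^{\alpha_j},i_j^{\alpha_j})$. Note that $\alpha_j=\{i_{j-1},r_j\}=\{i_j,s_j\}$. This has three consequences.
\begin{itemize}
\item[(a)] The condition $\alpha_j\ne\alpha_{j+1}$ is equivalent to $s_j\ne r_{j+1}$. By \eqref{eq:flip}, $q_1\cdots q_n$ is therefore a word of the same type as the path.
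\item[(b)] A path is determined by its initial vertex and its type.
\item[(c)] A step of type $(b,a)$ with $a\ne b$ is a crossing from $a$ to $b$, wherever the path began.
\end{itemize}
Let $w=k_1\cdots k_n$ be a nonempty word. By (a), (b) and Lemma \ref{lem:words}(3),
\begin{equation}\label{eq:EP}
\sE_P(E_{i,i'}\otimes w)=\prod_{j=1}^n\sE_{R_{\alpha_j}}(E_{i_{j-1},i_j}\otimes k_j)
\end{equation}
if there is a path $(i_0,\alpha_1,\dots,i_n)$ from $i$ to $i'$ with the type of $w$. If there is none, the left side is zero.

Let $M_0$ be the span of the elements $E_{i,j}\otimes w$, with $w$ a word. Property (c) makes $\sE_P$ factor at a crossing.

\begin{lemma}\label{lem:factor}
Given $x,y\in M_0$, every path word $u$ with sufficiently many crossings satisfies
\[
\sE_P(xuy)=\sE_P(x)\,u\,\sE_P(y).
\]
\end{lemma}
\begin{proof}
Suppose that $x$ and $y$ involve only words of length less than $\ell$, and that $u$ has at least $2\ell+1$ crossings. Write $u=u'cu''$, where $c=E_{a,b}\otimes q$ is the $(\ell+1)$-st crossing. Both $u'$ and $u''$ have length at least $\ell$. By Lemma \ref{lem:words}(2), $xu'$ is a combination of elements $x_1=E_{i,a}\otimes w_1$, and $u''y$ is a combination of elements $y_1=E_{b,j}\otimes w_2$, such that each $w_1qw_2$ is a word.

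The letter $q$ has type $(b,a)$. By (c), a path from $i$ to $j$ with the type of $w_1qw_2$ consists of a path from $i$ to $a$ with the type of $w_1$, the crossing from $a$ to $b$, and a path from $b$ to $j$ with the type of $w_2$. Conversely, by (a), any two such paths can be joined by this crossing. Thus \eqref{eq:EP} gives $\sE_P(x_1cy_1)=\sE_P(x_1)\,c\,\sE_P(y_1)$. Summing, and using $u',u''\in P$, we get
\[
\sE_P(xuy)=\sE_P(xu')\,c\,\sE_P(u''y)=\sE_P(x)\,u\,\sE_P(y).\qedhere
\]
\end{proof}

\subsection{Finite bimodules in the limit model}
To use Lemma \ref{lem:factor} we need partial isometries with many crossings. Some care is required, since the entries of $A$ may have large kernels.

\begin{lemma}\label{lem:long}
There are a nonzero projection $p\in Pz$ and unitaries $u_n\in pPp$ such that $u_n$ lies in the $L^2$-closed span of the path words with $2n$ crossings.
\end{lemma}
\begin{proof}
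Choose $g,g'\in S$ in different classes with $g\ne e$, and put $h_1=e$, $h_2=g$. The edges $\alpha_j=\{h_j,g'h_j\}$, $j=1,2$, both differ from $\alpha=\{h_1,h_2\}$. Write $1_j=E_{h_j,h_j}$. By Lemma \ref{lem:z}, for small $\delta>0$ we can choose the following elements of $Pz$:
\begin{itemize}
\item a partial isometry $v\in1_1R_\alpha1_2$, cut from the polar part of $1_1p_gY_g$, such that $f_1=vv^*$ and $f_2=v^*v$ have trace $\delta$;
\item self-adjoint partial isometries $c_j\in1_jR_{\alpha_j}1_j$ of trace zero such that $f_j'=c_j^2$ has trace $\delta$.
\end{itemize}
Path words of positive length have trace zero, so $f_j$ and $f_j'$ are free in $1_jP1_j$. Free projections of equal trace satisfy $f_j\wedge(1_j-f_j')=f_j'\wedge(1_j-f_j)=0$. Hence the polar part $s_j\in W^*(f_j,f_j')$ of $f_j'f_j$ has initial projection $f_j$ and final projection $f_j'$. Put
\[
t=s_1vs_2^*,\qquad p=f_1',\qquad u_n=(c_1tc_2t^*)^nc_1.
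\]
Since $tt^*=f_1'$ and $t^*t=f_2'$, each $u_n$ is a unitary of $pPp$.

Let $\mathring f_j=f_j-m\delta1_j$ and $\mathring f_j'=f_j'-m\delta1_j$. By Kaplansky's density theorem, $u_n$ lies in the $L^2$-closed span of the products obtained by replacing each occurrence of $s_j$ or $s_j^*$ by an alternating product of $\mathring f_j$ and $\mathring f_j'$, possibly empty. Each such occurrence stands between $c_j$ and one of $v,v^*$. A factor $\mathring f_j'$ next to $c_j$ acts as a scalar, and so does a factor $\mathring f_j$ next to $v$ or $v^*$. After these factors are absorbed, neighbouring factors belong to different edges. What remains is a multiple of a path word, whose crossings are the $2n$ occurrences of $v$ and $v^*$.
\end{proof}

\begin{prop}\label{prop:limit}
The space $z\big(L^2(M)\ominus L^2(P)\big)z$ contains no nonzero finite $Pz$-$Pz$ bimodule.
\end{prop}
\begin{proof}
Let $f\in P'\cap\langle M,e_P\rangle$ be the projection onto such a bimodule. Then $\Tr f<\infty$, $f=fz$ and $f=(1-e_P)f(1-e_P)$. Given $\varepsilon>0$, we can therefore find a finite sum
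\[
f_0=\sum_j\mathring x_je_P\mathring y_j,\qquad \|f-f_0\|_{2,\Tr}<\varepsilon,
\]
where $x_j,y_j\in M_0$ and $\mathring x=x-\sE_P(x)$. The identity in Lemma \ref{lem:factor} is linear and $L^2$-continuous in $u$, so it holds for $u_n$ when $n$ is large. It then says that $\sE_P(\mathring y_ju_n\mathring x_l)=0$ for all $j,l$. Thus $f_0u_nf_0=0$. Since $f$ commutes with $u_n$,
\[
\Tr(fp)=\Tr(fu_nfu_n^*)-\Tr(f_0u_nf_0u_n^*)\le\varepsilon\,(2\|f\|_{2,\Tr}+\varepsilon).
\]
Hence $fp=0$. The central support of $p$ in $P$ is $z$, so $f=fz=0$.
\end{proof}

\subsection{From the limit model to matrices}
To pass to $\cM$ we need an auxiliary fact about independent GUE matrices, of the kind discussed in \cite{HJK}. It serves only as a tool here, and we include a proof to keep the paper self-contained. The first lemma follows the polynomial method of \cite{CGTV,CGV}. The use of exactness at the end goes back to Ozawa \cite{Oz}.

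Let $X=(X_1,\dots,X_k)$ be independent normalized $d\times d$ GUE matrices, and put $\|X\|=\max_j\|X_j\|$. Recall that $\mathbb P(\|X\|>t)\le Ce^{-cdt^2}$ for $t\ge3$. Let $x=(x_1,\dots,x_k)$ be a free semicircular family. Fix a self-adjoint element
\[
T=\sum_ra_r\otimes b_r\in\C\langle x\rangle\odot\C\langle x\rangle^{\op},
\]
and let $\lambda$ be its norm in $C^*(x)\otimes_{\min}C^*(x)^\op$. Let $T(X)$ be the operator $\xi\mapsto\sum_r a_r(X)\xi b_r(X)$ on the Hilbert space $(M_d(\C),\tr)$. Fix $\varepsilon>0$, and let $n(X)$ count the eigenvalues of $T(X)$ greater than $\lambda+\varepsilon$. Constants may depend on $k$, $T$ and $\varepsilon$.

\begin{lemma}\label{lem:count}
We have $\sup_d\mathbb E\,n(X)<\infty$.
\end{lemma}
\begin{proof}
Let $q_0\ge1$ bound the degree of $T$. Choose $R>\lambda+\varepsilon$ with $\|T(X)\|\le R\max(1,\|X\|/3)^{q_0}$. Let $h_q$ be the Chebyshev polynomial of degree $q\ge1$, rescaled to $[-R,R]$. It is bounded by $1$ on this interval and by $(2|t|/R)^q$ outside. The tail bound gives a constant $C_0$ such that
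\begin{equation}\label{eq:tail}
\mathbb E\big[\|h_q(T(X))\|;\ \|X\|>3\big]\le Ce^{-cd}\qquad\text{for }d\ge C_0q.
\end{equation}
The operator $\xi\mapsto a\xi b$ has trace $d^2\tr a\tr b$. So the genus expansion \cite{MS} gives
\[
d^{-2}\,\mathbb E\Tr h_q(T(X))=\Phi_q(d^{-2}),\qquad\Phi_q(0)=\int h_q\,d\nu .
\]
Here $\Phi_q$ is a polynomial of degree at most $qq_0$, and $\nu$ is the law of $T$ under $\tau\otimes\tau$, which is supported in $[-\lambda,\lambda]$.

Put $d_0=C_1q^2$, with an integer $C_1\ge\max(C_0,4q_0^2)$. Then $|\Phi_q(d^{-2})|\le C$ for $d\ge d_0$. Every point of $I=[0,d_0^{-2}]$ is within $d_0^{-3}$ of one of these points $d^{-2}$. Markov's inequality for polynomials gives $\|\Phi_q'\|_I\le2(qq_0)^2d_0^2\|\Phi_q\|_I$. Hence $\|\Phi_q\|_I\le C+\frac12\|\Phi_q\|_I$, and so $\|\Phi_q'\|_I\le Cq^6$. Together with \eqref{eq:tail}, this yields
\[
\Big|\mathbb E\big[\Tr h_q(T(X));\ \|X\|\le3\big]-d^2\int h_q\,d\nu\Big|\le C(1+q)^6
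\]
for $d\ge d_0$. The same bound holds for $d<d_0$, when the left side is at most $2d_0^2$, and also for $q=0$.

Take a smooth $\chi\ge0$ that vanishes on $[-R,\lambda]$ and equals $1$ on $[\lambda+\varepsilon,R]$. Its Chebyshev coefficients decay faster than any power, and $\int\chi\,d\nu=0$. Summing the last bound gives $\mathbb E[n(X);\|X\|\le3]\le C$. The remaining event contributes at most $Cd^2e^{-cd}$.
\end{proof}

\begin{lemma}\label{lem:low}
There are $\ell\in\mathbb N$ and $\gamma>0$ such that, for all large $d$, the following hold together with probability at least $1/2$:
\begin{enumerate}
\item $\|X\|\le3$, and the Gram matrix of the monomials in $X$ of degree at most $\ell$ is at least $\gamma I$;
\item $\langle T(X)\xi,\xi\rangle\le(\lambda+2\varepsilon)\|\xi\|_2^2$ for every $\xi$ orthogonal to these monomials.
\end{enumerate}
\end{lemma}
\begin{proof}
Monomials in $x$ are linearly independent. So for each $\ell$ there is $\gamma>0$ for which (1) has probability tending to $1$.

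Let $\phi(t)=\min\{(t-\lambda-\varepsilon)_+,R\}$ and $F(X)=\phi(T(X))$. In the unnormalized Hilbert--Schmidt norm, $\mathbb E\|F(X)\|_\HS^2\le C$ by Lemma \ref{lem:count}. For two tuples $X,Z$, take orthonormal eigenbases $(\xi_i)$ of $T(X)$ and $(\eta_j)$ of $T(Z)$, with eigenvalues $s_i$ and $t_j$. Then
\[
\|F(X)-F(Z)\|_\HS^2=\sum_{i,j}|\phi(s_i)-\phi(t_j)|^2|\langle\xi_i,\eta_j\rangle|^2\le\big(n(X)+n(Z)\big)\|T(X)-T(Z)\|^2 .
\]
Indeed, each term is at most $|\langle(T(X)-T(Z))\xi_i,\eta_j\rangle|^2$, and it vanishes unless $s_i$ or $t_j$ exceeds $\lambda+\varepsilon$.

Apply this with $Z=\rho X+\sqrt{1-\rho^2}X'$, where $X'$ is an independent copy of $X$. When $\|X\|,\|X'\|\le3$ we have $\|T(X)-T(Z)\|^2\le C(1-\rho)$. Let $F=\sum_jF_j$ be the Hermite expansion of $F$. Mehler's formula and Lemma \ref{lem:count} give
\[
2\sum_j(1-\rho^j)\,\mathbb E\|F_j\|_\HS^2=\mathbb E\|F(X)-F(Z)\|_\HS^2\le C(1-\rho)+Cd^2e^{-cd}.
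\]
Taking $\rho=1-1/\ell$ and $F_{\le\ell}=\sum_{j\le\ell}F_j$, we obtain
\begin{equation}\label{eq:hermite}
\mathbb E\|F-F_{\le\ell}\|_\HS^2\le C/\ell+Cd^2e^{-cd},
\end{equation}
with constants independent of $\ell$.

The function $\tr(\eta\,F_{\le\ell}(X)\xi)$ is a polynomial, linear in $\xi$ and in $\eta$, and invariant under simultaneous unitary conjugation. By the first fundamental theorem for matrix invariants \cite{Pr}, it is a combination of products of traces of monomials. The matrices $\xi$ and $\eta$ occur either in two different traces or in the same trace. Accordingly $F_{\le\ell}(X)=V+W$, where $V$ is a combination of maps $\xi\mapsto\tr(v(X)\xi)\,u(X)$ and $W$ is a combination of maps $\xi\mapsto u(X)\xi v(X)$. Here $u,v$ are monomials of degree at most $\ell$, and the coefficients depend on $X$.

Assume (1), and let $\Pi$ be the projection onto the span of these monomials in $X$. If $c_{u,v}$ are the coefficients of $W$, then $\|W\|_\HS^2\ge d^2\gamma^2\sum|c_{u,v}|^2$. So $\|W\|\le C_\ell\|W\|_\HS/d$. Since $V(1-\Pi)=0$, we also have
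\[
\|W\|_\HS\le\|F_{\le\ell}(X)\|_\HS+(\operatorname{rank}\Pi)^{1/2}\|W\|.
\]
For large $d$ it follows that $\|W\|\le2C_\ell\|F_{\le\ell}(X)\|_\HS/d$, which tends to $0$ in probability. Now
\[
\|F(X)(1-\Pi)\|\le\|F(X)-F_{\le\ell}(X)\|_\HS+\|W\|.
\]
By \eqref{eq:hermite}, if $\ell$ and then $d$ are large, with probability at least $1/2$ condition (1) holds and this quantity is at most $\varepsilon$. Since $T(X)\le\lambda+\varepsilon+F(X)$ when $\|X\|\le3$, (2) follows.
\end{proof}

Let $\cQ=\prod_\omega M_d(\C)$, so that $\cM=M_m(\C)\otimes\cQ$. Almost surely, for every free ultrafilter $\omega$, the tuples $X$ define a free semicircular family in $\cQ$. Let $L\subset\cQ$ be the von Neumann algebra it generates.

\begin{prop}\label{prop:matrix}
Almost surely the following holds for every $\omega$. If $Q\subset M_m(\C)\otimes L$ is a nonamenable $\mathrm{II}_1$ factor with unit $z$, then $z\big(L^2(\cM)\ominus L^2(M_m(\C)\otimes L)\big)z$ contains no nonzero finite $Q$-$Q$ bimodule.
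\end{prop}
\begin{proof}
Let $\Omega_d$ be the set of tuples satisfying (1) and (2) of Lemma \ref{lem:low}. The tuple $\sqrt d\,X$ is a standard Gaussian vector for the unnormalized Hilbert--Schmidt norm. By Gaussian isoperimetry, $X$ is within distance $d^{-1/4}$ of $\Omega_d$ except with probability $e^{-\sqrt d/2}$. So almost surely, for large $d$, there are $\widetilde X\in\Omega_d$ with $\|X-\widetilde X\|\to0$.

Let $\xi=(\xi_d)\in\cQ$ be orthogonal to $L$. The inner products of $\xi_d$ with monomials in $\widetilde X$ tend to $0$ along $\omega$. By (1), so does the projection of $\xi_d$ onto those of degree at most $\ell$. By (2), $\langle T\xi,\xi\rangle\le(\lambda+2\varepsilon)\|\xi\|_2^2$. Apply this to rational $\varepsilon$ and to $T=T_0^*T_0$, where $T_0$ has coefficients in $\mathbb Q(i)$. We conclude that, almost surely, the left and right actions of $\mathcal C=C^*(x)$ on $L^2(\cQ)\ominus L^2(L)$ define a representation of $\mathcal C\otimes_{\min}\mathcal C^\op$.

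The algebra $\mathcal C$ is exact, being a subalgebra of a Cuntz--Toeplitz algebra. Exactness implies property C: the canonical map $\mathcal C^{**}\odot(\mathcal C^\op)^{**}\to(\mathcal C\otimes_{\min}\mathcal C^\op)^{**}$ is continuous for the minimal norm \cite[Sections 9.2--9.3]{BO}. Since $L$ is a direct summand of $\mathcal C^{**}$ and both actions of $L$ are normal, the representation of $L\odot L^\op$ is continuous for the minimal norm. This persists after tensoring with $M_m(\C)$.

Suppose that $\cH\ne0$ is a finite bimodule as in the statement. It then carries a representation of $Q\otimes_{\min}Q^\op$. Extend it by Arveson's theorem to a unital completely positive map $\Psi$ on $\mathcal B(L^2Q)\otimes_{\min}Q^\op$. By the multiplicative domain property, $\Psi(\,\cdot\otimes1)$ is $Q$-bimodular and takes values in the commutant of the right action on $\cH$. This commutant is a finite factor, because $\cH$ is finite. Composing with its trace gives a $Q$-central state on $\mathcal B(L^2Q)$. So $Q$ is amenable, a contradiction.
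\end{proof}

\subsection{Proof of Main Theorem}

\begin{thm}\label{thm:main}
Assume \textup{(H)}. Almost surely, the following holds for every free ultrafilter, every group structure $G$ on the index set and every admissible $S\subset G$. Let $N\subset\cM$ be generated by $1$ and $(Y_g)_{g\in S}$, let $P=W^*(N,\cD)$, and let $z$ be the unit of the diffuse summand of $N$.
\begin{enumerate}
\item $Nz\subset Pz$ is an irreducible inclusion of $\mathrm{II}_1$ factors of index $m$, and $\operatorname{Gal}(Pz/Nz)\cong G$.
\item Every finite $Nz$-$Nz$ subbimodule of $L^2(z\cM z)$ is contained in $L^2(Pz)$.
\item An element of $z\cM z$ is finite over $Nz$ if and only if it belongs to $Pz$.
\end{enumerate}
\end{thm}
\begin{proof}
We first couple $A_d$ with a Gaussian matrix, enlarging the probability space. Choose $U_d$ uniformly among the unitaries that diagonalize $A_d$ with eigenvalues in increasing order. By unitary invariance, $U_d$ is Haar distributed. Let $Z_d$ have the eigenvectors $U_d$ and the increasingly ordered eigenvalues of an independent GUE matrix of size $md$. Then $Z_d$ is a GUE matrix commuting with $A_d$. Their joint eigenvalue distribution converges to the monotone coupling of the semicircle law and $\mu$. As the semicircle law has no atoms, the limits in $\cM$ satisfy $A\in W^*(Z)$.

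Almost surely $Z$ is free from $M_m(\C)$ \cite{MS}. So $M=W^*(Z,M_m(\C))$ is the limit model with $B=W^*(Z)$, and Proposition \ref{prop:galois} gives (1). If $(\sigma_j)$ is a Hermitian orthonormal basis of $(M_m(\C),\tr)$, then $Z_d=m^{-1}\sum_j\sigma_j\otimes X_j$ with $m^2$ independent GUE matrices $X_j$ of size $d$. Hence $M=M_m(\C)\otimes L$.

Let $\cH$ be a finite $Nz$-$Nz$ bimodule with right generators $\xi_1,\dots,\xi_r$. Let $\cH'$ be the closed right $Pz$-module generated by the vectors $E_{h,h}\xi_j$. It contains every $E_{h,h}\cH$. By \eqref{eq:comm} it is invariant under left multiplication by $\cD$ and by $Y_g$, $g\in S$. So $\cH'$ is a finite $Pz$-$Pz$ bimodule containing $\cH$. Its projection onto $L^2(\cM)\ominus L^2(M)$ vanishes by Proposition \ref{prop:matrix}. Its projection onto $L^2(M)\ominus L^2(P)$ vanishes by Proposition \ref{prop:limit}. This proves (2).

By (2), every finite element lies in $Pz$. Conversely, $Pz=\sum_hE_{h,h}Nz$ by \eqref{eq:basis}, so all elements of $Pz$ are finite.
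\end{proof}

\subsection{Recovering the group and its representations}

\begin{cor}\label{cor:lattice}
In the setting of Theorem \ref{thm:main}, the subfactors of $z\cM z$ containing $Nz$ with finite index are exactly the algebras $(Pz)^H$, for subgroups $H\subset G$. The normalizer of $Nz$ in $z\cM z$, modulo the unitaries of $Nz$, is isomorphic to $\operatorname{Hom}(G,\mathbb T)$.
\end{cor}
\begin{proof}
If $[Q:Nz]<\infty$, then $L^2(Q)$ is a finite bimodule. So $Q\subset Pz$, and Theorem \ref{thm:NT} applies. A normalizing unitary $u$ is finite, so it lies in $Pz$. Then $u^*\beta_k(u)$ commutes with $Nz$ and is a scalar $\chi_u(k)$. The map $u\mapsto\chi_u$ is a homomorphism into $\operatorname{Hom}(G,\mathbb T)$ whose kernel is the unitary group of $Nz$. The character $\chi$ is attained by $u=\sum_h\chi(h)E_{h,h}z$.
\end{proof}

\begin{cor}\label{cor:class}
Assume \textup{(H)}, and let $G$ and $H$ be two group structures on the index set. Let $N_G,N_H\subset M=W^*(A)*M_m(\C)$ be generated by all components of the two decompositions of $A^t$.
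\begin{enumerate}
\item The two families of components have the same $*$-distribution, up to relabelling, if and only if $G$ and $H$ have equally many involutions.
\item Some automorphism of $M$ maps $N_G$ onto $N_H$ if and only if $G\cong H$. In that case it can be chosen to fix $A$ and $A^t$ and to map components to components.
\item Almost surely, if $G\not\cong H$, no automorphism of $\cM$ maps $N_G$ onto $N_H$.
\end{enumerate}
\end{cor}
\begin{proof}
If the numbers of involutions agree, there is a bijection $G\to H$ preserving the identity and inversion. By Theorem \ref{thm:AZ} it preserves all cumulants. Conversely, the $*$-distribution determines which components are self-adjoint, and these are the $Y_g$ with $g^2=e$. This proves (1).

An automorphism carrying $N_G$ onto $N_H$ matches their diffuse summands and the elements finite over them. It therefore identifies the two Galois groups. The finite elements are the same in $M$ as in $\cM$, since $Pz=\sum_hE_{h,h}Nz\subset M$. So Theorem \ref{thm:main} gives $G\cong H$ in both (2) and (3). Finally, a group isomorphism $\sigma:G\to H$ is a permutation of the index set, and $\beta_\sigma$ sends the $g$-component for $G$ to the $\sigma(g)$-component for $H$.
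\end{proof}

Call $\pi:S\to U(k)$ a \textbf{twist} if $\pi(g^{-1})=\pi(g)^*$ for all $g\in S$, and $\pi(e)=1$ in case $e\in S$. Put
\[
\Delta_d(\pi)=\min_{W\in U(kmd)}\ \sum_{g\in S}\big\|W(1\otimes Y_{g,d})W^*-\pi(g)^*\otimes Y_{g,d}\big\|_2 .
\]

\begin{thm}\label{thm:twist}
Assume \textup{(H)} and let $S$ be admissible. Almost surely, the following holds for every $k$ and every twist $\pi:S\to U(k)$.
\begin{enumerate}
\item The families $(\pi(g)^*\otimes Y_{g,d})_{g\in S}$ and $(1\otimes Y_{g,d})_{g\in S}$ have the same limiting $*$-distribution.
\item If $\pi$ extends to a representation of $G$, then $\Delta_d(\pi)=0$ for all $d$.
\item If it does not, then $\liminf_{d\to\infty}\Delta_d(\pi)>0$.
\end{enumerate}
\end{thm}
\begin{proof}
If $\tau(Y_{g_1}\cdots Y_{g_n})\ne0$, some noncrossing partition has all its blocks of the form described in Theorem \ref{thm:AZ}. Removing interval blocks one at a time shows that $\pi(g_1)^*\cdots\pi(g_n)^*=1$. This gives (1).

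Omitting tensor signs, exact conjugacy by $W$ means
\begin{equation}\label{eq:twist}
Y_gW=\pi(g)WY_g\qquad(g\in S).
\end{equation}
If $\pi$ is a representation, $W=\sum_h\pi(h)\otimes E_{h,h}$ satisfies this for every $d$, which proves (2).

Suppose that $\liminf\Delta_d(\pi)=0$. For a suitable ultrafilter there is then a unitary $W\in M_k(\cM)$ satisfying \eqref{eq:twist}. By \eqref{eq:twist}, the closed right $Nz$-module generated by the entries of $zWz$ is also a left module. Theorem \ref{thm:main}(2) shows that these entries lie in $Pz$.

Applying \eqref{eq:twist} to $g^{-1}$ and then to $g$ shows that $W$ commutes with $Y_gY_g^*$. So Lemma \ref{lem:commutant} applies to the entries of $zWz$. It gives $\Lambda=\sum_h\Lambda_h\otimes E_{h,h}$ such that
\[
Wp_g=zWzp_g=\Lambda p_g\qquad(g\in S).
\]
Each $\Lambda_h$ is unitary, because $\Lambda^*\Lambda p_g=p_g$ and $E_{h,h}p_g\ne0$. Multiplying \eqref{eq:twist} by $p_g$ and using \eqref{eq:pg}, we get $p_gY_g\Lambda=\pi(g)\Lambda p_gY_g$. The $(h,gh)$ entry gives
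\[
\Lambda_{gh}=\pi(g)\Lambda_h\qquad(g\in S,\ h\in G).
\]
Since $S$ generates $G$, the map $h\mapsto\Lambda_h\Lambda_e^{-1}$ is a representation of $G$ extending $\pi$. This proves (3).
\end{proof}

\section{Applications to Wishart and Gaussian Matrices}\label{sec:app}

Let $A_d=\frac1{md}ZZ^*$, where $Z$ is an $md\times p$ matrix of independent standard complex Gaussian variables and $p/(md)\to c>0$. Then (H) holds with $\mu$ the Marchenko--Pastur law, so the results above apply for every $c$. The only possible atom of $\mu$ has mass $1-c$. By Remark \ref{rem:z}, $z=1$ as soon as $c\ge1/(m|S|)$.

\begin{example}
Take $m=8$ and $S=G$. Both $\mathbb Z_8$ and the quaternion group $Q_8$ have exactly one involution. Each splits the partially transposed Wishart matrix into two self-adjoint components and three $R$-diagonal pairs, and the two limiting families are identically distributed. By Corollary \ref{cor:class}, the algebras they generate are not conjugate. By Corollary \ref{cor:lattice}, the first has three proper extensions of finite index and the second has five.

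Scalar twists already show the difference. For both groups they form $\mathbb T^3\times\{\pm1\}$, and all of them preserve the limiting distribution. By Theorem \ref{thm:twist}, exactly eight are asymptotically implemented by unitary matrices for $\mathbb Z_8$, and exactly four for $Q_8$.
\end{example}

\begin{example}
Let $A_d$ be a GUE matrix. Suppose that $G$ is generated by elements $a,b$ of order greater than two with $b\ne a^{\pm1}$, and take $S=\{a^{\pm1},b^{\pm1}\}$. By Theorem \ref{thm:AZ}, the matrices $\sqrt m\,Y_{a,d}$ and $\sqrt m\,Y_{b,d}$ converge to two free standard circular elements. This limit does not even record the order of $G$. By Theorem \ref{thm:main}, the elements of $\cM$ that are finite over the algebra of this pair form a Galois extension with group $G$. Thus every finite group with such generators occurs as the Galois group of a Gaussian matrix model for one and the same free circular pair.
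\end{example}

\end{document}
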